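\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Restricted isometries and random embeddings\\ under $2+\e$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent We study $m\times n$ random matrices with independent isotropic rows and bounded entries. We show that a bound on the moments of order $2+\e$ of the marginals gives such a matrix the embedding properties of a sub-gaussian matrix, with no logarithmic loss. It is a restricted isometry of order $k$ once $m\ge C\e^{-1}k\log(en/k)$. After one random signed permutation of its columns, it is an approximate isometry on any given subset of the sphere once $m\ge C\e^{-1}w^2$, where $w$ is the Gaussian width of the subset. The dependence on $\e$ is optimal. No independence is required within the rows, so the results apply to four-wise independent signs and to other distributions that are far from sub-gaussian.

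\section{Introduction}\label{s:intro}

\paragraph{Sub-gaussian and heavy-tailed rows}
Let $A$ be an $m\times n$ matrix whose rows $A_i$ are independent and isotropic, that is $\E\ip{A_i}{x}^2=\|x\|_2^2$ for all $x$. How large must $m$ be for $\bar A=A/\sqrt m$ to nearly preserve the lengths of all vectors in a set $T\subset\R^n$? For sub-gaussian rows the answer depends only on the radius and the Gaussian width of the set,
$$
r(T)=\sup_{x\in T}\|x\|_2,\qquad w(T)=\E\sup_{x\in T}|\ip{\gamma}{x}|,\quad \gamma\sim N(0,I).
$$
Namely, by \cite{KM,MPT,Dirksen},
\begin{equation}\label{goal}
\E\sup_{x\in T}\big|\|\bar Ax\|_2^2-\|x\|_2^2\big|\le \kappa\,\frac{r(T)w(T)}{\sqrt m}+\kappa^2\,\frac{w(T)^2}{m},
\end{equation}
where $\kappa$ depends on the sub-gaussian norm of the rows. If $T$ consists of the unit vectors with at most $k$ non-zero coordinates, the supremum is the {\em restricted isometry constant} $\delta_k(\bar A)$. It is then small for
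\begin{equation}\label{goalRIP}
m=O\big(k\log(en/k)\big),
\end{equation}
and for $k\ge2$ no matrix does better \cite[Chapter~10]{FR}.

If we only know that the entries are bounded, both \eqref{goal} and \eqref{goalRIP} can fail. Random rows of the Walsh matrix require an additional factor $\log k$ \cite{BLLMR}. Vershynin \cite[Section~5.7]{V} asked what happens between these two models. He suggested that a moment of order $2+\e$ or $4$ should already give the sub-gaussian results. He also asked whether the logarithms in the heavy-tailed bounds can be replaced by quantities that respond to the distribution.

\paragraph{Moments of order $2+\e$ are enough}
We answer both questions for matrices with independent rows. Suppose that the entries are bounded by $K$, and that for some $\e\in(0,1]$ the unit vectors $x$ satisfy
\begin{equation}\label{moment}
\E|\ip{A_i}{x}|^{2+\e}\le2,\qquad i=1,\dots,m.
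\end{equation}
A bound on any moment of order $p>2$ can be put in this form. We prove that $\delta_k(\bar A)\le\delta$ with high probability if
\begin{equation}\label{mainRIP}
m\ge CK^2\e^{-1}\delta^{-2}k\log(en/k),
\end{equation}
where $C$ is an absolute constant. Moreover, suppose the columns of $A$ are permuted at random and given random signs. Then the full inequality \eqref{goal} holds for {\em every} bounded set $T$, with $\kappa=CK/\sqrt\e$.

The number $1/\e$ thus takes over the role of the logarithm. It can be taken to be of the order of the logarithm of the kurtosis of the marginals, and it cannot be removed from \eqref{mainRIP}.

\paragraph{Results and methods}
The main results are the following.
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item Quadratic processes on sets with a convex potential: Theorem~\ref{quadratic}
\item Restricted isometries: Theorems~\ref{uniform} and \ref{RIP}
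\item Optimality of the dependence on $\e$: Proposition~\ref{lower}
\item Embeddings of arbitrary sets: Theorem~\ref{sets}
\end{enumerate}

The usual covering argument is not available here. Under \eqref{moment} a single $k$-sparse vector may be badly distorted with probability $k^{-O(m/k)}$, which is far too large for a union bound over $\binom nk$ supports. Instead we describe a vector $x$ by a list of linear constraints that it satisfies, and we approximate $x$ by the minimizer of a strongly convex function under these constraints. Each constraint that corrects a large error raises the minimum. This bounds the lengths of the descriptions at all scales together, so nothing is lost in summing over the scales. A constraint at scale $t$ costs about $\log t$ bits, while by \eqref{moment} each excess row with $|\ip{A_i}{x}|\ge t$ costs about $\e\log t$ in the exponent of the probability. The two logarithms cancel and leave the factor $1/\e$.

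\paragraph{Applications}
Matrices whose rows are four-wise independent signs, as in the sketch of Alon, Matias and Szegedy \cite{AMS}, are restricted isometries with the optimal number of rows. After a shuffle of the columns they are also optimal Johnson-Lindenstrauss embeddings. Random samples of the characters from a $\Lambda(p)$ set, $p>2$, satisfy \eqref{goalRIP} as well. This includes random chirps, whose rows are described by $2\log_2n$ bits each. See Example~\ref{examples}.

\paragraph{Related sources}
The case $k=n$ is the problem of covariance estimation. There the sample size $O(n)$ under $2+\e$ moments is due to Tikhomirov \cite{Tikhomirov}, following \cite{SV,MP,GLPT} among others. These results concern one matrix, and they do not control all of its $\binom nk$ column sub-matrices at once. The lower half of the restricted isometry property is known under weak assumptions by the small ball method \cite{LM}, which does not give the upper half. Restricted isometries with independent heavy-tailed {\em columns} are studied in \cite{GLPT}.

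For bounded rows without moment assumptions, the estimate of Rudelson and Vershynin \cite{RV} was improved in \cite{Bourgain14,HR,BDJR}, reaching $m=O(k\log^2k\log n)$ for fixed $\delta$. The problem was recently treated by entropic descent in \cite{BIK}. By \cite{BLLMR}, no result in that generality can reach \eqref{goalRIP}. For arbitrary sets, versions of \eqref{goal} with several extra logarithms are known for subsampled orthogonal matrices with random column signs \cite{KW,ORS,SX}. The origins of the ideas used in our proofs are given in Section~\ref{s:notes}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and standard tools}

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\s_i$ are independent symmetric signs. For $S\subseteq[n]$, we write $A_S$ for the sub-matrix formed by the columns in $S$, and $x_S$ for the coordinate projection of $x$. For $1\le k\le n$ we put
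$$
\|z\|_{(k)}=\max_{|S|\le k}\|z_S\|_2,\qquad d_k=k\log(en/k).
$$
The sequence $d_k$ is increasing and subadditive, and $d_k\ge k$. Besides symmetrization and the basic facts on nets and sub-gaussian variables from \cite{V}, we use the following results.

\begin{description}
\item[Contraction] \cite[Theorem~4.12]{LT}. If $F\subset\R^m$ is bounded and $\phi$ is $b$-Lipschitz with $\phi(0)=0$, then $\E\sup_{f\in F}|\sum_i\s_i\phi(f_i)|\le2b\,\E\sup_{f\in F}|\sum_i\s_if_i|$.

\item[Bounded differences.] If a function $Z$ of $s$ signs changes by at most $b$ when one sign is changed, then $\E\exp\big((Z-\E Z)^2/Cb^2s\big)\le2$.

\item[Talagrand's inequality] \cite{Massart}. Let $Z=\sup_x|\sum_iY_{i,x}|$, where $(Y_{i,x})_x$ are independent centered separable processes with $|Y_{i,x}|\le b$ and $\sum_i\E Y_{i,x}^2\le v$. Then $\P\{Z>2\E Z+C\sqrt{vt}+Cbt\}\le e^{-t}$ for $t>0$.

\item[Majorizing measure theorem] \cite{Tbook}. For a finite set $T\subset\R^n$ containing $0$ there are subsets $T_j\subseteq T$ with $T_0=\{0\}$ and $|T_j|\le2^{2^j}$ such that every $x\in T$ has approximations $x^j\in T_j$ with $\sum_{j\ge0}2^{j/2}\|x-x^j\|_2\le Cw(T)$.

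\item[Negative association] \cite{JP}. If $\pi$ is a uniform random permutation, $v\in\R^n$, and the functions $\phi_j\ge0$ are non-decreasing, then $\E\prod_j\phi_j(v_{\pi(j)})\le\prod_j\E\phi_j(v_{\pi(j)})$.
\end{description}

\begin{remark}[The moment condition]\label{r:moment}
Let $\E f^2=1$ and $\E|f|^p\le B$, where $p>2$ and $B\ge2$. Jensen's inequality for the probability measure $f^2\,d\P$ gives $\E|f|^{2+\e}\le B^{\e/(p-2)}$ for $\e\le p-2$. Thus \eqref{moment} holds with $\e=\min\big(1,(p-2)/\log_2B\big)$.
\end{remark}

\subsection{Sets with a potential}

Let $\|\cdot\|_\circ$ be a norm on $\R^n$ and let $\|\cdot\|_*$ be the dual norm.

\begin{definition}[Potential, center]
Let $T\subset\R^n$ be a compact convex set containing $0$. A {\em potential of height $H$} on $T$ is a continuous function $\Psi:T\to[0,H]$ such that
\begin{equation}\label{convex}
\Psi(x)+\Psi(y)-2\Psi\Big(\frac{x+y}2\Big)\ge\|x-y\|_\circ^2\quad\text{for all }x,y\in T.
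\end{equation}
The {\em center} $g(\Gamma)$ of a non-empty closed convex set $\Gamma\subseteq T$ is the unique minimizer of $\Psi$ on $\Gamma$. We set $g(\emptyset)=0$.
\end{definition}

\begin{lemma}[Properties of potentials]\label{potential}
Let $\Psi$ be a potential of height $H$ on $T$.
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item $\|x\|_\circ^2\le2H$ for all $x\in T$.
\item $\Psi(y)\ge\Psi(g(\Gamma))+\|y-g(\Gamma)\|_\circ^2$ for every closed convex $\Gamma\subseteq T$ and $y\in\Gamma$.
\item $\E\sup_{x\in T}|\sum_i\s_i\ip{z_i}{x}|\le(2H\sum_i\|z_i\|_*^2)^{1/2}$ for all vectors $z_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is \eqref{convex} with $y=0$. Part 2 is \eqref{convex} with $x=g(\Gamma)$, since the midpoint lies in $\Gamma$. For part 3 let $\Phi(u)=\max_{x\in T}(\ip ux-\Psi(x))$. If $x,y$ are maximizers for $u+z$ and $u-z$, then \eqref{convex} gives
$$
\Phi(u+z)+\Phi(u-z)\le2\Phi(u)+\ip z{x-y}-\|x-y\|_\circ^2\le2\Phi(u)+\tfrac14\|z\|_*^2.
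$$
We average over one sign at a time and use $\Phi(0)\le0$. For $\lambda>0$ this yields
$$
\lambda\,\E\sup_{x\in T}\sum_i\s_i\ip{z_i}x\le H+\E\Phi\Big(\lambda\sum_i\s_iz_i\Big)\le H+\frac{\lambda^2}8\sum_i\|z_i\|_*^2 .
$$
It remains to optimize in $\lambda$. The absolute value costs a factor $2$ because $0\in T$.
\end{proof}

\begin{lemma}[A potential for sparse vectors]\label{sparse}
Let $\|\cdot\|_*=\|\cdot\|_{(k)}$. The convex hull of the $k$-sparse unit vectors has a potential of height $8e\log(en/k)$.
\end{lemma}

\begin{proof}
Put $q=\log(en/k)$, $\theta=1-1/q$ and $W=\{w\in[k/n,1]^n:\sum_jw_j\le2k\}$. Consider the continuous function
$$
\Psi_0(x)=\min_{w\in W}F(x,w),\qquad F(x,w)=\sum_jx_j^2w_j^{-\theta}.
$$
With $b_j=x_jv_j/w_j$, the second derivative of $F$ in a direction $(h,v)$ equals
$$
\sum_jw_j^{-\theta}\big(2h_j^2-4\theta h_jb_j+\theta(1+\theta)b_j^2\big)\ge\frac{2(1-\theta)}{1+\theta}\sum_jw_j^{-\theta}h_j^2\ge\frac1{eq}\sum_j\frac{h_j^2}{w_j}.
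$$
Here we minimized in $b_j$ and then used $w_j^{1/q}\ge1/e$. Every $w\in W$ satisfies $\sum_jw_jz_j^2\le2\|z\|_{(k)}^2$, so $\sum_jh_j^2/w_j\ge\frac12\|h\|_\circ^2$ by the Cauchy-Schwarz inequality.

Now restrict $F$ to the segment joining $(x,w)$ and $(y,w')$, where $w,w'$ are the minimizers for $x,y$. The bound on the second derivative shows that $\Psi=8eq\Psi_0$ satisfies \eqref{convex} on $\R^n$. In particular $\Psi_0$ is convex. For a $k$-sparse unit vector we can take $w=1$ on its support and $w=k/n$ elsewhere. Hence $\Psi_0\le1$ on the convex hull.
\end{proof}

\section{Quadratic processes}\label{s:quadratic}

By Lemma~\ref{potential}, a potential controls sums of linear functionals. The main result of this section says that under the moment condition it controls sums of their squares equally well. Isotropy is not needed here.

\begin{theorem}[Quadratic processes]\label{quadratic}
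Let $T$ have a potential of height $H$, and let $\e\in(0,1]$. Let $X_1,\dots,X_m$ be independent random vectors with $\E|\ip{X_i}x|^{2+\e}\le2$ for all $i$ and all $x\in T$. Put $D=H\,\E\max_i\|X_i\|_*^2$. Then
$$
\E\sup_{x\in T}\Big|\sum_{i=1}^m\big(\ip{X_i}x^2-\E\ip{X_i}x^2\big)\Big|\le C\Big(\sqrt{\frac{mD}\e}+\frac D\e\Big).
$$
\end{theorem}

Throughout this section we assume these hypotheses and write
$$
\Delta=H\max_i\|X_i\|_*^2,\qquad N_l(x)=\big|\{i:|\ip{X_i}x|\ge2^l\}\big|.
$$
Thus $\E\Delta=D$. By Lemma~\ref{potential}, $\ip{X_i}x^2\le2\Delta$ on $T$. So samples with $\Delta=0$ are trivial. Otherwise we let $L$ be the largest integer with $4^L\le2\Delta$, and then $N_l(x)=0$ for $l>L$. The same lemma shows that every decreasing sequence of non-empty closed convex sets $\Gamma_t\subseteq T$ satisfies
\begin{equation}\label{progress}
\sum_t\max_i\ip{X_i}{g(\Gamma_t)-g(\Gamma_{t-1})}^2\le\Delta.
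\end{equation}
Finally, since $\sum_{l=1}^j4^l/l\le C4^j/j$, all numbers $u_j\ge0$ satisfy
\begin{equation}\label{hardy}
\sum_{l=1}^L\frac{4^l}l\sum_{j=l}^Lj(1+u_j)\le C\Big(\Delta+\sum_{j=1}^L4^ju_j\Big).
\end{equation}

\subsection{Counting the large values}

Our first goal is to show that each vector $(\ip{X_i}x)_{i\le m}$ splits into two parts. One part retains a moment of order higher than two, and the other has small Euclidean norm.

\begin{proposition}[Large values]\label{large}
There is a function $R\ge m$ of the sample, with $\E R\le Cm$, that has the following property. For every $x\in T$ there are numbers $N_l',N_l''\ge0$, $l\ge1$, such that
\begin{equation}\label{split}
N_l(x)\le N_l'+N_l'',\qquad\sum_{l\ge1}2^{(2+\e/2)l}N_l'\le R,\qquad\sum_{l\ge1}4^lN_l''\le\frac{C\Delta}\e.
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1: Constraints and records.}
For $l\ge1$ consider the deterministic continuous convex function on $T$ given by
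$$
Q_l(y)=\frac1m\sum_{i=1}^m\E\big(2^{2-l}|\ip{X_i}y|-1\big)_+.
$$
By the moment assumption it satisfies
\begin{equation}\label{Q}
\sum_i\P\{|\ip{X_i}y|\ge2^{l-1}\}\le mQ_l(y),\qquad Q_l(y)<3,\qquad\sum_{l\ge1}2^{(2+\e)l}Q_l(y)\le C.
\end{equation}
For the last bound, note that $\sum_{l\ge1}2^{(2+\e)l}(2^{2-l}s-1)_+\le Cs^{2+\e}$ for $s\ge0$.

A {\em constraint of level} $j\ge1$ is one of the following $2m+3\cdot16^j$ conditions on $y\in T$:
$$
\pm\ip{X_i}y\ge2^j\quad(1\le i\le m),\qquad\qquad Q_j(y)\le a16^{-j}\quad(a=1,\dots,3\cdot16^j).
$$
We regard constraints as formal symbols $(j,i,\pm)$ and $(j,a)$, so that their list does not depend on the sample. A {\em record} $\CC$ is a finite non-empty set of constraints. Its {\em length} $\ell(\CC)$ is the sum of their levels, and $I(\CC)$ is the set of indices $i$ that occur in them. Let $g_\CC$ be the center of the set of all $y\in T$ that satisfy the constraints in $\CC$. It depends only on $(X_i)_{i\in I(\CC)}$.

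{\bf Step 2: Union bound.}
Let $\lambda_l=1+\frac12\e l\log2$, so that $\lambda_l\ge\max(1,\e l/3)$ and $e^{\lambda_l}=e\,2^{\e l/2}$. Put
$$
\widehat N_l(\CC)=\big|\{i\notin I(\CC):|\ip{X_i}{g_\CC}|\ge2^{l-1}\}\big|.
$$
Conditionally on $(X_i)_{i\in I(\CC)}$, this is a sum of independent indicators with mean at most $mQ_l(g_\CC)$. Therefore $\E\exp\big(\lambda_l\widehat N_l(\CC)-e^{\lambda_l}mQ_l(g_\CC)\big)\le1$. Define
$$
\xi_l=\sup_\CC\Big(\lambda_l\widehat N_l(\CC)-e^{\lambda_l}mQ_l(g_\CC)-6\ell(\CC)\Big)_+,
$$
where $\CC$ runs over the records all of whose constraints have level at least $l$. Since $e^6>16^2$, we obtain
$$
\E e^{\xi_l}\le1+\sum_\CC e^{-6\ell(\CC)}=\prod_{j\ge l}(1+e^{-6j})^{2m+3\cdot16^j}\le\exp(Cm16^{-l}).
$$
By Jensen's inequality, $\E\xi_l\le Cm16^{-l}$.

{\bf Step 3: The records of a given vector.}
Fix the sample and $x\in T$. We start with no constraints and run rounds $l=L,L-1,\dots,1$. In round $l$ we first add the constraint $Q_l(y)\le a16^{-l}$ with $a=\lfloor16^lQ_l(x)\rfloor+1$. Then, as long as the current center $g$ admits an index $i$ with
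$$
|\ip{X_i}x|\ge2^l\quad\text{and}\quad|\ip{X_i}g|<2^{l-1},
$$
we add that constraint $\pm\ip{X_i}y\ge2^l$ which $x$ satisfies.

The feasible sets decrease and they always contain $x$. Each addition of the second kind changes $\ip{X_i}g$ by at least $2^{l-1}$. By \eqref{progress}, the numbers $u_l$ of such additions satisfy $\sum_l4^lu_l\le4\Delta$. In particular every round ends. The record $\CC_l$ at the end of round $l$ has length $\sum_{j=l}^Lj(1+u_j)$, so \eqref{hardy} gives
\begin{equation}\label{length}
\sum_{l=1}^L\frac{4^l}l\,\ell(\CC_l)\le C\Delta.
\end{equation}

{\bf Step 4: Conclusion.}
By the stopping rule, $N_l(x)\le\widehat N_l(\CC_l)+|I(\CC_l)|$. We also have $|I(\CC_l)|\le\ell(\CC_l)/l$ and $Q_l(g_{\CC_l})\le Q_l(x)+16^{-l}$. The definition of $\xi_l$ now shows that $N_l(x)\le N_l'+N_l''$ for $l\le L$, where
$$
N_l'=e\,2^{\e l/2}m\big(Q_l(x)+16^{-l}\big)+\xi_l,\qquad N_l''=\frac{19\,\ell(\CC_l)}{\e l}.
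$$
For $l>L$ we take both numbers to be zero. By \eqref{Q} and \eqref{length}, the inequalities \eqref{split} hold with $R=Cm+\sum_{l\ge1}8^l\xi_l$. Step~2 gives $\E R\le Cm$.
\end{proof}

\subsection{Random approximations}

We now keep the sample fixed. For $\rho>0$ and $\alpha\in(0,1)$, let $B(x,\rho,\alpha)$ be the set of $y\in T$ such that $|\ip{X_i}{x-y}|\le\rho$ for all but at most $\alpha m$ indices $i$. The next lemma produces measures under which these neighborhoods are large. Its bound does not involve $m$, which is why the dependence on $\delta$ in \eqref{mainRIP} has no logarithm.

\begin{lemma}[Random approximations]\label{approx}
For every finite sequence of pairs $(\rho_v,\alpha_v)$ there are countably supported probability measures $\pi_v$ on $T$ with the following property. For every $x\in T$ there are numbers $u_v\ge0$ such that $\sum_vu_v\rho_v^2\le\Delta$ and
$$
\log\frac1{\pi_v(B(x,\rho_v,\alpha_v))}\le\sum_{v'\le v}\Big(1+u_{v'}\log\frac4{\alpha_{v'}}\Big)\quad\text{for all }v.
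$$
\end{lemma}

\begin{proof}
We describe two random processes. Both start from $\Gamma=T$ and run in rounds $v=1,2,\dots$. A {\em move} $(i,\pm)$ in round $v$ replaces $\Gamma$ by
$$
\{y\in\Gamma:\pm\ip{X_i}{y-g(\Gamma)}\ge\rho_v\}.
$$
At each step, the {\em blind} process ends the round with probability $1/2$, and otherwise it makes one of the $2m$ moves uniformly at random. Let $\pi_v$ be the law of $g(\Gamma)$ at the end of its round $v$.

The {\em guided} process knows $x$. It ends round $v$ as soon as $g(\Gamma)\in B(x,\rho_v,\alpha_v)$. Otherwise more than $\alpha_vm$ indices satisfy $|\ip{X_i}{x-g(\Gamma)}|>\rho_v$. The process picks one of them uniformly and makes the move that keeps $x$ in $\Gamma$. By \eqref{progress}, the numbers $U_v$ of its moves in the various rounds satisfy $\sum_vU_v\rho_v^2\le\Delta$.

A move in round $v$ has probability at most $1/\alpha_vm$ for the guided process and $1/4m$ for the blind one. Summing over all histories of the guided process up to the end of round $v$, we get
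$$
\pi_v(B(x,\rho_v,\alpha_v))\ge\E\prod_{v'\le v}\frac12\Big(\frac{\alpha_{v'}}4\Big)^{U_{v'}}.
$$
Jensen's inequality completes the proof, with $u_v=\E U_v$.
\end{proof}

\subsection{A Rudelson-type inequality}

\begin{proposition}[Random signs]\label{signs}
Fix a sample and a number $R\ge m$ such that every $x\in T$ admits a splitting \eqref{split}. Then
$$
\E_\s\sup_{x\in T}\Big|\sum_{i=1}^m\s_i\ip{X_i}x^2\Big|\le C\Big(\sqrt{\frac{R\Delta}\e}+\frac\Delta\e\Big).
$$
\end{proposition}

\begin{proof}
{\bf Step 1: Levels.}
For $s^2\le2\Delta$ we have
$$
s^2=\min(s^2,16)+\sum_{l=2}^L\phi_l(s),\qquad\phi_l(s)=\min(s^2,4^{l+1})-\min(s^2,4^l).
$$
By contraction and Lemma~\ref{potential}, the first term contributes at most $C\sqrt{m\Delta}$. It remains to bound the sum over $l$ of
$$
E_l(x)=\Big|\sum_i\s_i\phi_l(\ip{X_i}x)\Big|.
$$
The function $\phi_l$ vanishes on $[-2^l,2^l]$, takes values in $[0,3\cdot4^l]$ and is $2^{l+2}$-Lipschitz. For a fixed $S\subseteq[m]$, contraction, Lemma~\ref{potential} and the bounded differences inequality give
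\begin{equation}\label{fixedS}
\sup_{x\in T}\Big|\sum_{i\in S}\s_i\phi_l(\ip{X_i}x)\Big|\le C2^l\sqrt{|S|}\,\big(\Delta+4^l\eta_l(S)\big)^{1/2},
\end{equation}
where $\eta_l(S)\ge0$ is a function of the signs with $\E_\s e^{\eta_l(S)}\le2$.

{\bf Step 2: Approximation.}
For $2\le l\le L$ and $r\ge0$ let
$$
\rho_{l,r}=2^{l-r-3},\qquad\alpha_{l,r}=16^{-l-r},\qquad B_{l,r}(x)=B(x,\rho_{l,r},\alpha_{l,r}).
$$
We apply Lemma~\ref{approx} once to the sequence $(\rho_{l,0},\alpha_{l,0})$, $l=L,\dots,2$, and separately to each single pair with $r\ge1$. This gives measures $\pi_{l,r}$. Put $h_{l,r}(x)=-\log\pi_{l,r}(B_{l,r}(x))$. Using \eqref{hardy} and $4^l\le2\Delta$, we have for all $x\in T$
\begin{equation}\label{h}
\sum_{l=2}^L\frac{4^l}l\,h_{l,0}(x)\le C\Delta,\qquad4^lh_{l,r}(x)\le C(l+r)4^r\Delta\quad(r\ge0).
\end{equation}

{\bf Step 3: Covering a level set.}
Fix $l$. To a sequence $g_0,g_1,\dots$ of points in $T$ we assign the sets
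$$
V_r=\{i:|\ip{X_i}{g_r}|\ge2^l-3\rho_{l,r}\},\qquad S_r=V_r\setminus(V_0\cup\dots\cup V_{r-1}).
$$
Suppose that $g_r\in B_{l,r}(x)$ for all $r$. Once $\alpha_{l,r}m<1$, the set $V_r$ contains every $i$ with $|\ip{X_i}x|\ge2^l$. So the disjoint sets $S_r$ cover all indices that contribute to $E_l(x)$. We claim that
$$
|S_0|\le s_{l,0}:=N_{l-1}(x)+16^{-l}m,\qquad|S_r|\le s_{l,r}:=17\cdot16^{-l-r}m\quad(r\ge1).
$$
Indeed, outside the exceptional set of $g_r$, an index $i\in V_r$ has $|\ip{X_i}x|\ge2^l-4\rho_{l,r}$. For $r=0$ this number is $2^{l-1}$. For $r\ge1$ it equals $2^l-2\rho_{l,r-1}$, so $i\in V_{r-1}$ unless $i$ is exceptional for $g_{r-1}$. This proves the claim.

{\bf Step 4: Averaging.}
Define
$$
\zeta_{l,r}=1+\log\int e^{\eta_l(S_r)}\,d\pi_{l,0}(g_0)\cdots d\pi_{l,r}(g_r).
$$
These functions of the signs do not depend on $x$. They satisfy $\zeta_{l,r}\ge1$ and $\E_\s\zeta_{l,r}\le2$.

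Now fix the signs and $x$, and draw the points $g_r$ independently from $\pi_{l,r}$ conditioned on $B_{l,r}(x)$. By Jensen's inequality, the mean of $\eta_l(S_r)$ is at most $\zeta_{l,r}+h_{l,0}(x)+\dots+h_{l,r}(x)$. We apply \eqref{fixedS} to each $S_r$ and average over the points. Since $4^l\le2\Delta$, this gives
\begin{equation}\label{El}
E_l(x)\le C2^l\sum_{r\ge0}\sqrt{s_{l,r}}\,\Big(\Delta\zeta_{l,r}+4^l\sum_{r'\le r}h_{l,r'}(x)\Big)^{1/2}.
\end{equation}

{\bf Step 5: Summation.}
Take a splitting \eqref{split} for $x$. If $N_{l-1}''\ge N_{l-1}'$, we use the trivial bound $E_l(x)\le6\cdot4^lN_{l-1}''$. Such levels contribute at most $C\Delta/\e$ in total.

For the other levels we use \eqref{El}. By \eqref{h}, the terms with $r\ge1$ sum to at most
\begin{equation}\label{rpos}
C\sqrt{m\Delta}\sum_{l,r}2^{-l-r}\sqrt{(l+r)\zeta_{l,r}}.
\end{equation}
For these levels $s_{l,0}\le2N_{l-1}'+16^{-l}m$, so the sum of $2^{(2+\e/2)l}s_{l,0}$ over them is at most $CR$. By the Cauchy-Schwarz inequality, the terms with $r=0$ sum to at most
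\begin{equation}\label{rzero}
C\sqrt R\Big(\sum_l2^{-\e l/2}\big(\Delta\zeta_{l,0}+4^lh_{l,0}(x)\big)\Big)^{1/2}\le C\sqrt{R\Delta}\Big(\sum_l2^{-\e l/2}\zeta_{l,0}+\frac1\e\Big)^{1/2}.
\end{equation}
In the last step we used $2^{-\e l/2}\le3/\e l$ and \eqref{h}. The final bounds in \eqref{rpos} and \eqref{rzero} do not depend on $x$. Their expectations are at most $C\sqrt{m\Delta}$ and $C\sqrt{R\Delta/\e}$ respectively. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{quadratic}]
We symmetrize, condition on the sample, and apply Propositions~\ref{large} and \ref{signs}. The quantity in question is at most $C\,\E\big(\sqrt{R\Delta/\e}+\Delta/\e\big)$. It remains to note that $\E\sqrt{R\Delta}\le\sqrt{\E R\cdot\E\Delta}\le C\sqrt{mD}$.
\end{proof}

\section{Restricted isometries}\label{s:RIP}

\subsection{Upper bounds}

We begin with a uniform bound for singular values in which the entries may be unbounded. It should be compared with \cite[Theorem~5.67]{V}.

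\begin{theorem}[Singular values of all sub-matrices]\label{uniform}
Let $A$ be an $m\times n$ matrix with independent isotropic rows $A_i$. Let $1\le k\le n$ and $\e\in(0,1]$, and assume \eqref{moment} for all $k$-sparse unit vectors $x$. Put $M=\E\max_i\|A_i\|_{(k)}^2$. Then
$$
\E\,\delta_k(\bar A)\le C\max(\beta,\beta^2)\quad\text{where }\beta=\sqrt{\frac{M\log(en/k)}{\e m}}.
$$
Consequently, the singular values $s_j(A_S)$ satisfy
$$
\E\max_{|S|\le k}\max_{j\le|S|}|s_j(A_S)-\sqrt m|\le C\sqrt{\e^{-1}M\log(en/k)}.
$$
\end{theorem}

\begin{proof}
By the triangle inequality in $L_{2+\e}$, condition \eqref{moment} extends to the convex hull of the $k$-sparse unit vectors. The first claim thus follows from Theorem~\ref{quadratic} and Lemma~\ref{sparse}. The second follows by Jensen's inequality, since $\max(|z-1|,|z-1|^2)\le|z^2-1|$ for $z\ge0$.
\end{proof}

\begin{theorem}[Restricted isometries under $2+\e$ moments]\label{RIP}
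In the setting of Theorem~\ref{uniform}, assume that all entries satisfy $|a_{ij}|\le K$ almost surely, and let $\delta\in(0,1)$. If
$$
m\ge CK^2\e^{-1}\delta^{-2}k\log(en/k),
$$
then $\delta_k(\bar A)\le\delta$ with probability at least $1-\exp(-c\delta^2m/K^2k)$.
\end{theorem}

\begin{proof}
We have $M\le K^2k$, and $K\ge1$ by isotropy. For a $k$-sparse unit vector $x$, the variable $\ip{A_i}x^2-1$ has both absolute value and variance at most $K^2k$. Theorem~\ref{uniform} and Talagrand's inequality show that, with probability at least $1-e^{-t}$,
\begin{equation}\label{tail}
m\,\delta_k(\bar A)\le C\big(\sqrt{mb}+b\big)\quad\text{where }b=K^2(\e^{-1}d_k+kt).
\end{equation}
We take $t=c\delta^2m/K^2k$ with $c$ small enough.
\end{proof}

Theorem~\ref{RIP} also holds for complex rows that satisfy \eqref{moment} for all unit vectors. To see this, apply Theorem~\ref{quadratic} to the real and imaginary parts of $\ip{A_i}x$ separately, viewing $x$ as a $2k$-sparse vector in $\R^{2n}$.

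\begin{example}\label{examples}
In the first three examples $K=1$, and $\e$ comes from Remark~\ref{r:moment}.
\begin{enumerate}
\item {\bf (Four-wise independent signs):} If the entries of each row are four-wise independent symmetric signs, then $\E\ip{A_i}x^4\le3$ and we may take $\e=1$. So $m=O(\delta^{-2}k\log(en/k))$ rows suffice, exactly as for Bernoulli matrices.

\item {\bf (Characters and chirps):} A set of characters of a compact abelian group is a $\Lambda(p)$ set if the $L_p$ and $L_2$ norms are equivalent on its span. For $p>2$, the values of any $n$ such characters at $m=O(\delta^{-2}k\log(en/k))$ random points form a restricted isometry. For instance, let $n$ be an odd prime and let the rows be independent copies of
$$
X_j=\exp\big(2\pi i(aj^2+bj)/n\big),\qquad j\in\F_n,
$$
with $a,b$ independent and uniform in $\F_n$. An unordered pair in $\F_n$ is determined by its sum and its sum of squares. Hence $\E|\ip Xx|^4\le2$ for unit $x$, and again $\e=1$.

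\item {\bf (Polynomials and tensors):} Let a row consist of distinct multilinear monomials of degree at most $d$ in independent signs, $d\ge1$. A tensor product of $d$ Bernoulli vectors is of this kind. Bonami's lemma \cite[Chapter~9]{ODonnell} gives $\E\ip{A_i}x^4\le9^d$, so $\e=1/2d$ is admissible. Although the kurtosis may be exponential in $d$, the number of rows is only $O(d\,\delta^{-2}k\log(en/k))$.

\item {\bf (No moment assumption):} Since $\ip{A_i}x^2\le K^2k$, we can always take $\e=1/\log_2(2K^2k)$. For fixed $K$ and $\delta$ this gives $m=O(k\log(2k)\log(en/k))$, which is the order of the lower bound in \cite{BLLMR}; compare \cite{BIK}. So the parameter $\e$ covers the whole range from sub-gaussian to heavy-tailed behavior.
\end{enumerate}
\end{example}

\subsection{A matching lower bound}

\begin{proposition}[The factor $1/\e$ is needed]\label{lower}
Let $k$ and $n$ be powers of two with $(\log_2n)^8\le k\le\sqrt n$, and let $1/\log_2k\le\e\le1/2$. There is an isotropic random vector $X\in\{-1,1\}^n$ with the following properties. It satisfies \eqref{moment} for all $k$-sparse unit vectors. If the rows of $A$ are independent copies of $X$ and
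$$
m\le\frac{k\log_2(n/k)}{192\,\e},
$$
then $\delta_k(\bar A)\ge1$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
{\bf Step 1: Construction.}
Write $k=2^a$ and $n=2^{a+b}$, so that $8\le a\le b$. We index the coordinates by $j\in\F_2^{a+b}$. With probability $\theta=k^{-\e/2}/4$ let $X$ be the Walsh vector $((-1)^{\omega\cdot j})_j$ with a uniform frequency $\omega$. Otherwise let $X$ be a Bernoulli vector. Then $X$ is isotropic, and $\E|\ip Xx|^{2+\e}\le\theta k^{\e/2}+\sqrt3<2$ for $k$-sparse unit $x$.

We may assume that $m\ge k$, since otherwise $A$ has a $k$-sparse vector in its kernel. Let $s=\lfloor4m/k\rfloor$, so that $2m/k\le s\le b/48\e$. It is enough to find $s$ Walsh rows whose frequencies lie in a subspace $V$ of dimension $b$. Indeed, the normalized indicator $x$ of $V^\perp$ is then $k$-sparse and satisfies $\|Ax\|_2^2\ge sk\ge2m$.

{\bf Step 2: Second moment.}
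Choose $s$ disjoint groups of $k/4$ rows. Let $Y_t(V)$ count the Walsh rows of group $t$ with frequency in $V$, and let $Z=\sum_V\prod_{t\le s}Y_t(V)$. We have $\E Y_t(V)=\lambda:=\theta/4$. If $\dim(V\cap V')=b-r$, then $\E Y_t(V)Y_t(V')\le\lambda^2+\lambda2^{-r}$. Therefore
$$
\frac{\E Z^2}{(\E Z)^2}\le\E_{V,V'}\big(1+16k^{\e/2}2^{-r}\big)^s,
$$
where $V,V'$ are independent uniform subspaces of dimension $b$.

Since $s\le ab/48\le k^{1/4}/192$, the integrand is at most $e^{1/12}$ when $r>a/2$. In all cases it is at most $(17k^{\e/2})^s\le2^{6\e as}\le2^{ab/8}$.

To bound $\P\{r\le a/2\}$, view $V'$ as the kernel of a uniform linear map into $\F_2^a$ conditioned to be onto. The conditioning event has probability at least $1/2$, and $r$ is the rank of the map on $V$. There are at most $4\cdot2^{a^2/4}$ subspaces of $\F_2^a$ of dimension $\lfloor a/2\rfloor$. Before conditioning, each of them contains the image of $V$ with probability at most $2^{-ab/2}$. Hence $\P\{r\le a/2\}\le8\cdot2^{-ab/4}$.

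It follows that $\E Z^2/(\E Z)^2\le e^{1/12}+8\cdot2^{-ab/8}\le2$, and so $\P\{Z>0\}\ge1/2$.
\end{proof}

\begin{remark}[Weaker moment conditions]
Let $\varphi$ be a positive increasing function with $\varphi(t)=t^{o(1)}$ as $t\to\infty$. Choose $\e=\e(k)\to0$ in Proposition~\ref{lower} so that $\varphi(\sqrt k)\le k^{\e/2}$. Then $\E\ip Xx^2\varphi(|\ip Xx|)$ stays bounded over $k$-sparse unit vectors, yet \eqref{goalRIP} fails. So the power in \eqref{moment} cannot be replaced by any such $\varphi$.
\end{remark}

\section{Embeddings of arbitrary sets}\label{s:sets}

By a {\em shuffle} we mean the random matrix $U$ given by $Ue_j=\s_je_{\pi(j)}$, where $\pi$ is a uniform permutation of $[n]$ independent of the signs. Note that in the product $AU$ the same shuffle acts on all rows. It does not improve the marginals of their conditional distribution.

\begin{theorem}[Arbitrary sets]\label{sets}
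Let $A$ be an $m\times n$ matrix with independent isotropic rows and with entries bounded by $K$. Let $\e\in(0,1]$ and assume \eqref{moment} for all unit vectors $x$. Let $U$ be a shuffle independent of $A$. Then every bounded set $T\subset\R^n$ satisfies
$$
\E\sup_{x\in T}\big|\|\bar AUx\|_2^2-\|x\|_2^2\big|\le C\Big(\frac{K\,r(T)w(T)}{\sqrt{\e m}}+\frac{K^2w(T)^2}{\e m}\Big).
$$
\end{theorem}

For fixed $K$ and $\e$, the expected distortion is thus at most $\delta$ on $N\ge2$ given unit vectors with $m=O(\delta^{-2}\log N)$, and on the unit sphere of a $d$-dimensional subspace with $m=O(\delta^{-2}d)$. If $T$ is invariant under signed permutations, as the $\ell_p$ balls are, then $U$ can be omitted. Every isotropic distribution with bounded coordinates is covered with $\e=1/\log_2(2K^2n)$, so the loss in $m$ is never more than one logarithm.

We will deduce the theorem from a statement about fixed matrices. It says that a shuffle turns the optimal restricted isometry bounds into the sub-gaussian inequality.

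\begin{proposition}[Shuffling a restricted isometry]\label{shuffle}
Let $A$ be a fixed matrix with $n$ columns and let $\mu>0$. Put $G=A^*A-\mu I$ and $\omega(h)=\sqrt{\mu h}+h$. Assume that
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item $|\ip{Gx}x|\le\omega(d_k)$ for all $k\le n$ and all $k$-sparse unit vectors $x$;
\item $\big(\frac1n\sum_j|G_{jj}|^h\big)^{1/h}\le\omega(h)$ for all $h\ge1$.
\end{enumerate}
Then $\E\sup_{x\in T}|\ip{GUx}{Ux}|\le C\big(\sqrt\mu\,r(T)w(T)+w(T)^2\big)$ for every bounded set $T$.
\end{proposition}

We start with linear forms. For $h\ge1$ consider the norm
$$
P_h(v)=\max_{k\le n}\frac{\|v\|_{(k)}}{\sqrt{h+d_k}}.
$$

\begin{lemma}[Shuffled linear forms]\label{linear}
For all $v,x\in\R^n$ and $h\ge1$ we have $\|\ip v{Ux}\|_{L_h}\le C\sqrt h\,P_h(v)\|x\|_2$.
\end{lemma}

\begin{proof}
Assume $P_h(v)=\|x\|_2=1$. Let $k_0\ge0$ be the number of indices $k$ with $d_k\le h$. The $k_0$ largest coordinates of $v$ have Euclidean norm at most $\sqrt{2h}$, so they contribute at most $\sqrt{2h}$. Let $v'$ be the rest of $v$. For $k>k_0$, the $k$-th largest coordinate of $v$ has magnitude at most $\sqrt{2\log(en/k)}$. It follows that $\frac1n\sum_j\exp(v_j'^2/4)\le C$, so each $\s_jv'_{\pi(j)}$ is a centered sub-gaussian variable with norm at most $C$. Negative association of the $|v'_{\pi(j)}|$ gives, for all $t\in\R$,
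$$
\E e^{t\ip{v'}{Ux}}=\E\prod_j\cosh(tx_jv'_{\pi(j)})\le\prod_j\E\cosh(tx_jv'_{\pi(j)})\le e^{Ct^2}.
$$
Hence $\|\ip{v'}{Ux}\|_{L_h}\le C\sqrt h$.
\end{proof}

We will also use a simple maximal inequality. If $\zeta_j\ge0$ satisfy $\|\zeta_j\|_{L_{p_j}}\le1$ with $p_j\ge h+j$ for $j=1,2,\dots$, where $h\ge1$, then
\begin{equation}\label{max}
\|\sup\nolimits_j\zeta_j\|_{L_h}\le4.
\end{equation}
Indeed, $\E\sup_j(\zeta_j/2)^h\le1+\sum_j\E(\zeta_j/2)^{p_j}\le2$.

\begin{proof}[Proof of Proposition~\ref{shuffle}]
{\bf Step 1: Deterministic bounds.}
The first assumption gives $\|A_S\|^2\le2(\mu+d_k)$ for $|S|\le k$. Hence every vector $y$ satisfies
\begin{equation}\label{bigk}
\|Gy\|_{(k)}\le2\sqrt{h+d_k}\,\big(\|Ay\|_2+\sqrt\mu\,\|y\|_2\big)\quad\text{if }h+d_k\ge\mu.
\end{equation}
Suppose instead that $p:=h+d_k<\mu$, and let $v$ be a $k$-sparse unit vector. We claim that
\begin{equation}\label{smallk}
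P_p(Gv)\le C\sqrt\mu.
\end{equation}
If $p+d_{k'}\ge\mu$, the required bound on $\|Gv\|_{(k')}$ follows from \eqref{bigk}, since $\|Av\|_2\le2\sqrt\mu$. Otherwise we apply the first assumption to the union of two supports of sizes $k$ and $k'$, and we get $\|Gv\|_{(k')}\le\omega(d_k+d_{k'})\le2\sqrt{\mu(p+d_{k'})}$.

{\bf Step 2: The image of a shuffled vector.}
Fix $h\ge1$ and let
$$
\Theta=\sup_{\|x\|_2\le1}\|\ip{GUx}{Ux}\|_{L_h}<\infty.
$$
Let $\|x\|_2\le1$, and let $k$ be such that $p=h+d_k<\mu$. Taking a $\frac12$-net on each support, we can bound $\|GUx\|_{(k)}$ by twice the maximum of $|\ip{Gv}{Ux}|$ over at most $\binom nk5^k\le e^{3p}$ unit $k$-sparse vectors $v$. By Lemma~\ref{linear} and \eqref{smallk}, the variable $\|GUx\|_{(k)}/\sqrt p$ then has $L_p$ norm at most $C\sqrt\mu$. We combine these values of $k$ by \eqref{max}, and we treat the others by \eqref{bigk}. Since $\|AUx\|_2$ has $L_h$ norm at most $\sqrt{\mu+\Theta}$, the result is
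\begin{equation}\label{profile}
\|P_h(GUx)\|_{L_h}\le C\sqrt{\mu+\Theta}.
\end{equation}

{\bf Step 3: Decoupling.}
The diagonal part $\sum_jx_j^2G_{\pi(j)\pi(j)}$ of $\ip{GUx}{Ux}$ has $L_h$ norm at most $\omega(h)$, by the second assumption. For $n\ge2$, the off-diagonal part is the average of $\ip{GUx_J}{Ux_{J^c}}$ over the sets $J$ of size $\lfloor n/2\rfloor$, multiplied by a factor that is at most $4$.

Fix $J$ and condition on $(Ue_j)_{j\in J}$. Then $v=GUx_J$ is fixed, and $U$ is a uniform signed bijection from $J^c$ onto the remaining $\lceil n/2\rceil$ coordinates. The norm $P_h$ of the restriction of $v$ to those coordinates, computed in dimension $\lceil n/2\rceil$, is at most $\sqrt2P_h(v)$. So Lemma~\ref{linear} and \eqref{profile} give
$$
\Theta\le\omega(h)+C\sqrt{h(\mu+\Theta)}.
$$
Hence $\Theta\le C\omega(h)$. By polarization,
\begin{equation}\label{bilinear}
\|\ip{GUa}{Ub}\|_{L_h}\le C\omega(h)\|a\|_2\|b\|_2\quad\text{for all }a,b\in\R^n,\ h\ge1.
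\end{equation}

{\bf Step 4: Chaining.}
We may assume that $T$ is finite and contains $0$. Write $r=r(T)$, $w=w(T)$ and $q(x)=\ip{GUx}{Ux}$. Let $T_j$ and $x^j$ be given by the majorizing measure theorem. Let $\zeta\ge1$ be the least number such that
$$
|\ip{GUa}{Ub}|\le\zeta\,\omega(2^j)\|a\|_2\|b\|_2
$$
for all $j\ge1$ and all $a,b\in(T_j+T_{j-1})\cup(T_j-T_{j-1})$. For each $j$ there are at most $32^{2^j}$ such pairs. Thus \eqref{bilinear} with $h=2^j$, together with \eqref{max}, shows that $\E\zeta\le C$.

Let $j_0$ be the least $j\ge0$ with $2^j\ge\mu$. Fix $x\in T$ and put $y=x^{j_0}$. For $1\le j\le j_0$ we have $\omega(2^j)\le3\sqrt\mu\,2^{j/2}$. Taking $a,b=x^j\mp x^{j-1}$ and summing, we obtain
$$
|q(y)|\le\sum_{j=1}^{j_0}|q(x^j)-q(x^{j-1})|\le C\zeta\sqrt\mu\,rw.
$$
For $j>j_0$ we take $a=b=x^j-x^{j-1}$ and get $\|AUa\|_2^2\le3\zeta2^j\|a\|_2^2$. Therefore
$$
\beta:=\|AU(x-y)\|_2\le C\sqrt\zeta\,w.
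$$
Also $\sqrt\mu\,\|x-y\|_2\le Cw$ and $\|AUy\|_2\le\sqrt\mu\,r+|q(y)|^{1/2}$. We conclude that
$$
|q(x)|\le|q(y)|+2\beta\|AUy\|_2+\beta^2+2\mu r\|x-y\|_2\le C\zeta\big(\sqrt\mu\,rw+w^2\big).
$$
It remains to take the supremum over $x$ and then the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sets}]
Let $\kappa=K/\sqrt\e$, $G=A^*A-mI$ and $\Omega(h)=\kappa\sqrt{mh}+\kappa^2h$. Let $\xi=\xi(A)\ge1$ be the least number such that
$$
m\,\delta_k(\bar A)\le\xi\,\Omega(d_k)\quad(k\le n),\qquad\Big(\frac1n\sum_j|G_{jj}|^h\Big)^{1/h}\le\xi\,\Omega(h)\quad(h\ge1).
$$
We claim that $\E\xi^2\le C$. By monotonicity, it is enough, up to a constant factor, to consider $k=n$, the powers of two $k<n$, and the integers $h\ge3$. Let $u\ge2$. By \eqref{tail} with $t=u\log(en/k)$, the inequality $m\,\delta_k(\bar A)\le Cu\,\Omega(d_k)$ fails with probability at most $(k/en)^u$. The sum of these probabilities over the selected $k$ is at most $3e^{-u}$. Next, $G_{jj}=\sum_i(a_{ij}^2-1)$ satisfies $\|G_{jj}\|_{L_h}\le C\Omega(h)$ by Bernstein's inequality. By Markov's inequality, the second bound with $Cu$ in place of $\xi$ fails with probability at most $u^{-h}$. Altogether $\P\{\xi>Cu\}\le3e^{-u}+2u^{-3}$, which proves the claim.

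Conditionally on $A$, Proposition~\ref{shuffle} applies to the matrix $A/\xi\kappa$ with $\mu=m/(\xi\kappa)^2$. It gives
$$
\E_U\sup_{x\in T}\big|\|AUx\|_2^2-m\|x\|_2^2\big|\le C\big(\xi\kappa\sqrt m\,r(T)w(T)+\xi^2\kappa^2w(T)^2\big).
$$
We take the expectation over $A$ and divide by $m$.
\end{proof}

\begin{remark}[The permutation is needed]
Let $m=k$ be a power of two, and let each row consist of $k^{2k}$ independent blocks of length $k$. With probability $1/k$ a block is a uniform Walsh vector times a random sign, and otherwise it is a Bernoulli vector. The fourth moments of the marginals are at most $4$. Let $T$ consist of the unit vectors supported on a single block, so that $w(T)^2\le Ck\log k$. With probability at least $1-1/e$ there is a block on which every row is constant, and then $\|\bar Ax\|_2^2=k$ for some $x\in T$. The bound of Theorem~\ref{sets} is only $O(\log k)$. Since $T$ is invariant under sign changes, random signs alone would not suffice.
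\end{remark}

\begin{remark}[Dependence on $\e$]
For $n=k^2$, the vector of Proposition~\ref{lower} satisfies \eqref{moment} for all unit $x$, with $\e/2$ in place of $\e$. The set of $k$-sparse unit vectors is invariant under shuffles. So the factor $1/\e$ in the number of rows is needed in Theorem~\ref{sets} as well.
\end{remark}

\section{Notes}\label{s:notes}

\paragraph{For Section~\ref{s:prelim}}
Lemma~\ref{potential} is the familiar duality between uniform convexity and uniform smoothness. The potential of Lemma~\ref{sparse} is a variant of the standard replacement of $\ell_1$ by $\ell_p$ with $p$ close to $1$.

\paragraph{For Section~\ref{s:quadratic}}
Uniform convexity was used for related random processes by Talagrand \cite{T95}. It was used for Rudelson-type inequalities, with logarithmic factors, in \cite{GMPT}. Splittings like the one in Proposition~\ref{large} appear in the work on the $\Lambda(p)$ problem \cite{Bourgain89,T95} and in \cite{MP}. Counting corrections by the growth of a potential goes back to the analysis of the perceptron \cite{Novikoff}. Conditioning on the rows named in a record is the sample compression argument of Littlestone and Warmuth \cite{LW}. A descent argument based on entropy was applied to restricted isometries in \cite{BIK}.

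The decomposition of the square into levels follows \cite{Bourgain14,HR}. Lemma~\ref{approx} is close in spirit to the fractional covers of \cite{ABDMNY}. The use of averaging in place of a union bound is borrowed from PAC-Bayesian chaining \cite{AB}.

\paragraph{For Section~\ref{s:RIP}}
The second moment computation over subspaces is adapted from \cite{BLLMR}. There one looks for a subspace that the sample misses, whereas we look for one that it hits too often. The factor $\delta^{-2}$ in Theorem~\ref{RIP} is needed already for Bernoulli matrices, by the central limit theorem. We have shown that $\e^{-1}$ is needed for fixed $\delta$; we do not claim that the product $\e^{-1}\delta^{-2}$ is optimal when both parameters are small.

\paragraph{For Section~\ref{s:sets}}
That random column signs turn a restricted isometry into a Johnson-Lindenstrauss embedding is the theorem of Krahmer and Ward \cite{KW}. Oymak, Recht and Soltanolkotabi \cite{ORS} extended it to arbitrary sets by using all sparsity levels at once. These reductions lose a logarithmic factor even for an optimal restricted isometry, and the permutation in Proposition~\ref{shuffle} removes this loss. Random permutations are also used for dimension reduction in \cite{Chiclana}. The decoupling in Step~3 is a variant of \cite[Lemma~5.60]{V}, and the chaining in Step~4 follows \cite{KM,MPT,Dirksen}.

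\end{document}
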